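# Universal order-one fluctuations of domain-wall melting in the local QSSEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the melting of a domain wall in the nearest-neighbour quantum symmetric simple exclusion process on the infinite chain. For the usual Brownian noise, we prove that the half-chain Rényi entropies of integer index $q\ge2$, and the logarithm of the charge generating function, have noise-to-noise fluctuations of order one, while their means grow as $\sqrt t$. The fluctuations are asymptotically Gaussian, and we compute their covariance in closed form. It is the covariance of unitary random matrices at a hard edge, in the variable $\sqrt{-\log\lambda}$, where $\lambda$ runs over the eigenvalues of the reduced correlation matrix. The result holds for every linear statistic whose test function is analytic near $[0,1]$ and vanishes at $0$. For polynomial statistics, we prove that the same limit holds for a whole family of bond noises, and we determine the mean up to $o(1)$. The von Neumann entropy is not covered.

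## 1. Introduction

Noisy lattice models allow one to ask precisely how much of quantum transport is classical. In the quantum symmetric simple exclusion process (QSSEP), fermions hop with Brownian amplitudes [1,2]. The noise-averaged occupations follow the classical SSEP. Each realization, however, remains a pure Gaussian state, with coherences that the average erases.

Bernard, Piroli and Scopa [3] solved the melting of a domain wall for all-to-all hopping. There the eigenvalues of the reduced correlation matrix perform a Jacobi process. This gives all their moments, shows that extensive spectral observables fluctuate at order one, and identifies the leading counting statistics with the classical one. They asked what happens for other connectivities. On a chain the eigenvalues no longer satisfy a closed equation.

The leading order on the chain has since been obtained. Tonetto and Dubail [4] derived the $\sqrt t$ growth of entanglement from the Derrida–Gerschenfeld formula [5], assuming self-averaging. McCulloch [6] derived the self-averaging within macroscopic fluctuation theory; see also [7]. That order is fixed by the classical process. The fluctuations between noise realizations are not, and they are what a quantum extension of macroscopic fluctuation theory has to describe. Albert et al. [8] computed the first quantum corrections in the boundary-driven steady state and asked whether they are related to universal conductance fluctuations. To our knowledge, no limit theorem was available for these fluctuations in the time-dependent local QSSEP.

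In this work we prove such a theorem for the domain wall, with the cut placed at the wall. For Brownian noise, all analytic linear statistics of the entanglement spectrum are asymptotically Gaussian without rescaling. Their covariance is the hard-edge covariance familiar from mesoscopic conductors [9], in a logarithmic variable. For polynomial statistics, the limit is the same for every noise in the family of Sec. 2.1.

The proof uses several existing ideas. The cumulant hierarchy goes back to [2,10]. Following a resolvent along characteristics is standard in random-matrix theory [11]; the equation to which we apply it is a space-dependent version of the evolution equation for the counting statistics in [3]. We also use a two-point maximum principle of the kind in [12]. The constants are evaluated for one special noise, using Schubert-cell coordinates [13] and the Gelfand–Naimark integral [14].

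*Outline* — Sec. 2 defines the model and states the results. Sec. 3 bounds the coherences. Sec. 4 shows that the eigenvalue moments have Gaussian fluctuations that do not depend on the noise. Sec. 5 passes from moments to analytic functions. Sec. 6 gives physical applications and Sec. 7 concludes. The Appendix evaluates the constants.

## 2. Setup

### 2.1 The model and the quench protocol

The initial state fills the sites $x\le0$ of $\mathbb Z$. Its correlation matrix is the projection $Q$ onto these sites. At later times the correlation matrix is $\Gamma_t=U_tQU_t^\dagger$. For the Brownian QSSEP,

$$dU=-i\,dH\,U-\tfrac12 dH^2U,\qquad dH=\sum_x\big(dW_x|x+1\rangle\langle x|+\text{h.c.}\big),\qquad dW_x\,d\overline W_y=\delta_{xy}dt .$$

More generally, let $\mu$ be a probability measure on $[0,1]$. On each bond $e=\{x,x+1\}$, apply independently the gates

$$g=\begin{pmatrix}\sqrt{1-T}&-\sqrt T e^{-i\varphi}\\ \sqrt Te^{i\varphi}&\sqrt{1-T}\end{pmatrix}\qquad\text{at rate}\qquad \nu(dg)=\frac{\mu(dT)}{T}\frac{d\varphi}{2\pi}.$$

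The generator is $\mathcal LF(\Gamma)=\sum_e\int\nu(dg)[F(g\Gamma g^\dagger)-F(\Gamma)]$. At $T=0$, the $\varphi$-average divided by $T$ is read as its limit. Thus $\mu=\delta_0$ is the Brownian QSSEP, which we mark by a superscript B. We always assume

$$\beta:=\int(1-T)\,\mu(dT)>0,$$

which excludes only pure swaps. For every $\mu$, the mean density solves $\partial_t\rho=\Delta\rho$, with $\Delta$ the lattice Laplacian.

### 2.2 Spectral observables and results

Let $\lambda_j(t)$ be the eigenvalues of $\Gamma_t$ restricted to $A=\{x\ge1\}$. For $f(0)=0$, set $X_f(t)=\sum_jf(\lambda_j(t))$. The Rényi entropy $S^{(q)}$ and the logarithm of the generating function $Z(\alpha,t)=\langle(1+\alpha)^{\hat N_A}\rangle$ correspond respectively to

$$f(\lambda)=\frac{\log[\lambda^q+(1-\lambda)^q]}{1-q},\qquad f(\lambda)=\log(1+\alpha\lambda).$$

Define

$$m(f)=\frac2\pi\int_0^\infty f(e^{-k^2})\,dk,\qquad \sigma^2(f)=\frac1{\pi^2}\int_0^\infty\xi\Big(\int_0^\infty f(e^{-k^2})\cos(k\xi)\,dk\Big)^2d\xi .$$

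For monomials, the mean and the bilinear form of $\sigma^2$ are

$$m(\lambda^n)=\frac1{\sqrt{\pi n}},\qquad \sigma(\lambda^n,\lambda^{n'})=\frac{\sqrt{nn'}}{2\pi(n+n')}.\tag{1}$$

**Theorem 1.** *Consider the Brownian QSSEP. Let $f$ be real on $[0,1]$ and analytic in a neighbourhood of it, with $f(0)=0$. As $t\to\infty$,*

$$X_f-\mathbb EX_f\Rightarrow\mathcal N(0,\sigma^2(f)),\qquad \operatorname{Var}X_f\to\sigma^2(f),\qquad t^{-1/2}\,\mathbb EX_f\to m(f).$$

**Theorem 2.** *If $f$ is a real polynomial with $f(0)=0$, the same conclusions hold for every $\mu$ with $\beta>0$. Moreover $\mathbb EX_f=m(f)\sqrt t+o(1)$.*

By linearity, the convergence is joint for any finite set of test functions.

### 2.3 Conventions

Write $L=\log t$, $\bar s=1+s$ and $\delta X=X-\mathbb EX$. All times are at most $t$. We use $\|\cdot\|_p$ for $L^p$ norms of random variables, $|\cdot|_p$ for $\ell^p$ norms, and $\|\cdot\|$ for the operator norm. Functions on sites are identified with diagonal matrices, and $\nabla_ea=a_{x+1}-a_x$. Sums over $x\sim y$ run over ordered pairs of neighbours. We use freely the bound $|\nabla e^{u\Delta}a|_p\lesssim\bar u^{-1/2}|a|_p$.

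When $O(n)$ copies of $\Gamma$ are involved, with $n\le L^{1/4}$, we write $X\prec Y$ for $X\le L^{Cn^C}Y$. Here $C$ depends only on $\mu$ and on a fixed moment order. Each induction below multiplies together $O(n)$ such factors, so it preserves the notation. We fix $c_0>0$ so that the hidden factor is $t^{o(1)}$ for $n\le L^{c_0}$.

Since $\Gamma$ is a projection, $|(\Gamma_s-Q)e_x|_2^2=|(\Gamma_s-Q)_{xx}|\le1$. The heat equation then gives

$$\mathbb E|(\Gamma_s-Q)e_x|_2^2\lesssim e^{-c|x|/\sqrt{\bar s}}.\tag{2}$$

Hence the part of $\Gamma_s-Q$ outside the window $\mathcal I_s=\{|x|\le L^3\sqrt{\bar s}\}$ has trace norm at most $e^{-L^2}$ in $L^p$, for $p\le L^{1/2}$. Such terms are negligible even after multiplication by $t^{Cn}$, and we drop them.

The infinite chain is the limit of chains of $2N$ sites as $N\to\infty$ at fixed $t$. All computations are done on these finite chains, with bounds uniform in large $N$. Terms located at their ends vanish in the limit by (2) and are omitted.

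## 3. The size of the coherences

### 3.1 Replica dynamics

For an operator $X$ on $n$ copies of the one-particle space, let $\mathsf P_uX=\mathbb E\,U_u^{\otimes n}XU_u^{\dagger\otimes n}$. This semigroup is self-adjoint for the Hilbert–Schmidt product.

Call $X$ *invariant* if it commutes with $D^{\otimes n}$ for all diagonal unitaries $D$. Then $X$ is block diagonal, with one block for each multiset of $n$ sites. Let $\varepsilon_e(X)$ be the Hilbert–Schmidt distance from $X$ to its Haar average over the group $U(2)$ of the bond $e$. Set $|X|_*^2=\sum_e\varepsilon_e(X)^2$.

**Lemma 3.** *(i) For invariant $X$,*

$$|\mathsf P_uX|_*\prec\bar u^{-1/2}\|X\|_{\rm HS},\qquad\|(\mathrm{Ad}_g-1)X\|_{\rm HS}\prec\sqrt T\,\varepsilon_e(X).$$

*(ii) Let $\Pi_k$, $k\le2$, project onto the configurations with at least $k$ particles in a given set of two sites. The map $X\mapsto\mathsf P_u(\Pi_kX\Pi_k)$ and its adjoint have Hilbert–Schmidt operator norm $\prec\bar u^{-k/4}$. If $\Pi_2$ also confines all particles to $\mathcal I_v$, the norm is $\prec\bar u^{-1/2}(\bar v/(\bar u+\bar v))^{(n-2)/4}$.*

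*Proof.* Under the $U(2)$ of a bond, an invariant $X$ is a sum of zero-weight vectors of integer spin $j\le n$. On spin $j$, the $\varphi$-average of $\mathrm{Ad}_g$ is the Legendre polynomial $P_j(1-2T)$. For $j\ge1$,

$$T(1-T)\le1-P_j(1-2T)\le j(j+1)T,$$

the lower bound following from Laplace's integral for $P_j$. This gives the second estimate in (i). It also shows that the Dirichlet form lies between $\beta|X|_*^2$ and $n(n+1)|X|_*^2$. The first estimate follows from the spectral theorem and $|X|_*^2\le2n\|X\|_{\rm HS}^2$.

On symmetric tensors, invariant operators are functions of the multiset, and $\mathsf P_u$ is a symmetric Markov semigroup. The probability of moving $n$ particles from $y$ to $x$ is $\mathbb E|U_{xy}|^{2n}$. Haar averaging redistributes the particles of a bond uniformly. So the Dirichlet form dominates that of $n$ independent walks, up to a factor $\prec1$. Nash's inequality [15] gives $\mathbb E|U_{xy}|^{2n}\prec\bar u^{-n/2}$.

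The operator $\mathsf P_u\Pi_k$ is positive, with blocks of size at most $n!$. Its norm is therefore at most $n!$ times its largest diagonal entry. By Hölder's inequality this is $\prec\bar u^{-k/2}$. In the confined case it is $\prec\bar u^{-1}\min(1,\bar v/\bar u)^{(n-2)/2}$. The map in (ii) is completely positive, so its norm on bounded operators is $\|\mathsf P_u\Pi_k\|$. It contracts the trace norm. Interpolation proves (ii). ∎

Let $C_n(s)$ be the joint cumulant of $n$ tensor factors $\Gamma_s$. It is invariant. For $n\ge2$ it is supported in $\mathcal I_s$, up to negligible terms.

**Lemma 4.** *We have $|C_n(s)|_*\prec\bar s^{-n/4}$. For $n\ge2$ and $k=0,1,2$,*

$$\|\Pi_kC_n(s)\|_{\rm HS}\prec\bar s^{(2-n-k)/4}.$$

*Proof.* The case $n=1$ is the bound $|\nabla\rho_s|_2\lesssim\bar s^{-1/4}$. For $n\ge2$, differentiating $\log\mathbb Ee^{\operatorname{tr}J\Gamma_s}$ in $s$ and expanding in $J$ gives

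$$C_n(s)=\int_0^s\mathsf P_{s-v}\sum_eS_e(v)\,dv,\qquad S_e=\sum_{|\pi|\ge2}\int\nu(dg)\bigotimes_{I\in\pi}(\mathrm{Ad}_g-1)C_I .$$

The sum is over partitions $\pi$ of $\{1,\dots,n\}$ with at least two blocks. By Lemma 3(i), Hölder's inequality and induction,

$$\sum_e\|S_e(v)\|_{\rm HS}\prec\sum_\pi\prod_{I\in\pi}|C_I(v)|_*\prec\bar v^{-n/4}.$$

Each factor in $S_e$ has a particle on $e$, so $S_e$ has at least two, and all its particles lie in $\mathcal I_v$. With $u=s-v$, Lemma 3(ii) gives

$$\Big\|\mathsf P_{u/2}\sum_eS_e(v)\Big\|_{\rm HS}\prec\bar u^{-1/2}\,\bar v^{-1/2}\,\bar s^{(2-n)/4}.$$

The remaining factor $\mathsf P_{u/2}$ gains $\bar u^{-1/2}$ in the norm $|\cdot|_*$, or $\bar u^{-k/4}$ after applying $\Pi_k$. Integrate over $v$. ∎

### 3.2 Words

A *word* with $n$ letters is a product $K=\Gamma a_1\Gamma\cdots a_{n-1}\Gamma$, with deterministic diagonal *insertions* satisfying $|a_i|_\infty\le1$. Its mean is diagonal, and we denote it by $\bar k$. No regularity of the insertions is needed in the next statement.

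**Proposition 5.** *For each fixed $p$ and all $x,y$, a word in $\Gamma_s$ satisfies $\|\delta K_{xy}\|_p\prec\bar s^{-1/4}$. If all insertions vanish on the bond $e$, then also $|\nabla_e\bar k|\prec\bar s^{-1/4}$.*

*Proof.* Take $p$ even and expand $\mathbb E|\delta K_{xy}|^p$ in cumulants. We obtain a sum over partitions of the letters of $p$ words. Because of the centring, no word is a union of blocks.

Contracting two adjacent letters of the same block, through their insertion, multiplies a Hilbert–Schmidt norm by at most $|\mathcal I_s|^{1/2}\prec\bar s^{1/4}$.

Suppose a block consists of $m$ consecutive letters of one word. It contracts to a diagonal matrix, whose entries are $\prec1$ by Lemma 4 with $k=1$. For $m=1$ this matrix is $\rho_s$. Absorb it into the neighbouring insertions and repeat. No word disappears. At the end, every block consists of $r\ge2$ maximal runs of consecutive letters.

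Suppose such a block contains the first letters of $b\le r$ of the reduced words. Their left indices are fixed at $x$ or $y$. Contract within runs and use Lemma 4 with $k=\min(b,2)$. The resulting tensor has norm

$$\prec\bar s^{(2-r-\min(b,2))/4}\le\bar s^{-b/4}.$$

Every remaining summed index joins two different blocks. By Cauchy–Schwarz, the full contraction is at most the product of these norms. The numbers $b$ add up to $p$, which proves the first claim.

For the second, let $g$ swap the sites of $e=\{x,x+1\}$. It commutes with the insertions, so $\bar k_{x+1}$ is obtained from $\bar k_x$ by replacing each $C_m$ by $\mathrm{Ad}_gC_m$. Partitions for which the reduction does not erase the word contribute $\prec\bar s^{-1/4}$, as above. For the others, telescope the difference. One block then carries $(\mathrm{Ad}_g-1)C_m$, of norm $\prec\bar s^{-m/4}$. It contracts to a diagonal matrix with entries $\prec\bar s^{-1/4}$. ∎

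Outside $\mathcal I_s$, both quantities are negligible by (2), even after summing over $x$ with $|x-y|\le1$.

## 4. Fluctuations of the eigenvalue moments

### 4.1 Evolution equation

Let $W_s(a)=\operatorname{tr}(a_1\Gamma_s\cdots a_n\Gamma_s)$. For $a_i=1_A$ this is $X_{\lambda^n}$. For a gate on $e=\{x,x+1\}$, set

$$B=g^\dagger|x+1\rangle\langle x+1|g-|x+1\rangle\langle x+1| .$$

This $2\times2$ matrix is traceless, $B^2=T$, and $g^\dagger ag-a=(\nabla_ea)B$. The gate therefore changes $W$ by

$$\sum_{\emptyset\ne S\subset\{1,\dots,n\}}\ \prod_{i\in S}\nabla_ea_i\ \operatorname{tr}(BK_1\cdots BK_{|S|}),\tag{3}$$

where the $K_r$ are the blocks on $e$ of the words separating consecutive elements of $S$.

Fix a terminal time $t_1\le t$. Write $u=t_1-s$ and let the insertions evolve as $a_i(s)=e^{u\Delta}a_i$. This cancels the terms $|S|=1$ in the drift, for every $\mu$. For Brownian noise the remaining drift is

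$$\sum_{i<j}\sum_{x\sim y}\nabla a_i\nabla a_j\,K^{ij}_{xx}K^{ji}_{yy},\qquad K^{ij}=\Gamma a_{i+1}\cdots a_{j-1}\Gamma,\tag{4}$$

with indices read cyclically.

**Lemma 6.** *(i) For a word in $\Gamma_s$,*

$$|\nabla\bar k|_1\prec1+\max_i|\nabla a_i|_1,\qquad|\nabla\bar k|_\infty\prec\bar s^{-1/2}+\max_i|\nabla a_i|_\infty .$$

*(ii) Let $d_e=\max_i|\nabla_ea_i|$. There are variables $\kappa_e$ with $\|\kappa_e\|_p\prec\bar s^{-1/4}$, negligible outside $\mathcal I_s$, such that the change (3) is $\prec\sqrt T\,d_e\kappa_e$, and*

$$|(\mathcal L-\mathcal L^{\rm B})W|\prec\sum_ed_e^2\kappa_e^2 .$$

*Proof.* (i) Write $\sum\eta\nabla\bar k$ as $\mathbb EW_s$ with one insertion $b=\nabla^*\eta$. Evolve all insertions backwards from $s$ to $0$. Let $(p,p')=(1,\infty)$ or $(\infty,1)$, with $|\eta|_{p'}\le1$. After time $v$,

$$|b|_{p'}\lesssim\bar v^{-1/2},\qquad|\nabla b|_{p'}\lesssim\bar v^{-1}.$$

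Each drift term has $|S|\ge2$. It contains either $\nabla b$ and one other gradient, or $b$ inside a word and two other gradients, one of which we bound by $C\bar v^{-1/2}$. In both cases its sum over bonds is $\prec\bar v^{-1}\max_i|\nabla a_i|_p$. For $p'=1$ we use that the diagonal blocks of $XbY$ have total norm $\lesssim\|X\|\,\|Y\|\,|b|_1$.

The value at time $0$ is $\sum_xb\,Q\prod_ia_i$. It is $\prec1+\max_i|\nabla a_i|_1$ for $p=1$, by summation by parts, and $\lesssim\bar s^{-1/2}$ for $p=\infty$. Integrate over $v$.

(ii) Split each insertion into its part on $e$ and its part off $e$. Under the gate, the former becomes a scalar plus $-\frac12\nabla_ea_i\,\mathbf n$, where $\mathbf n=g^\dagger\sigma_zg$. Up to a term independent of $g$, $W$ is then a sum of $2\times2$ traces of these matrices and of blocks of words whose insertions vanish on $e$.

Write each block as a scalar plus a traceless part, and let $\kappa_e$ be the largest norm of these traceless parts. Proposition 5 bounds it. Since $\mathbf n^2=1$, terms with no traceless part do not depend on $g$. This gives the first bound. Terms with at most one traceless part, or at most one factor $\mathbf n$, are affine in $\mathbf n$. On affine functions the generator does not depend on $\mu$. This gives the second. ∎

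We now compare an arbitrary noise with the Brownian one. Let $k=\mathbb E^{\rm B}K$ and $D_s(a)=W_s(a)-\mathbb E^{\rm B}W_s(a)$. Expanding (4) around $k$ gives

$$D_{t_1}(a)=M_{t_1}(a)+\int_0^{t_1}\Big[\sum_{i\ne j}D_s(b^{ij},a_{i+1},\dots,a_{j-1})+Y_s+Y'_s-\mathbb E^{\rm B}Y^{\rm B}_s\Big]ds .\tag{5}$$

Here $M$ is the martingale with jumps (3), and

$$b^{ij}_x=\sum_{y\sim x}\nabla a_i\nabla a_j\,k^{ji}_y,\qqu Y_s=\sum_{i<j}\sum_{x\sim y}\nabla a_i\nabla a_j\,\delta K^{ij}_{xx}\,\delta K^{ji}_{yy}+(\mathcal L-\mathcal L^{\rm B})W .$$

The term $Y'_s$ is the double sum in $Y_s$, with $\delta K\,\delta K'$ replaced by

$$(\bar k-k)\,\delta K'+\delta K\,(\bar k'-k')+(\bar k-k)(\bar k'-k').$$

**Lemma 7.** *For all insertions, $\|D_s(a)\|_4\prec1$. In particular $|\bar k-k|_1\prec1$.*

*Proof.* The second statement follows from the first by duality. We have $|\nabla a_i|^2\lesssim1/\bar u$, and the window has $\prec\bar s^{1/2}$ sites. By Proposition 5 and Lemma 6(ii), both $Y_s$ and the bracket density of $M$ are $\prec1/\bar u$ in $L^4$. The jumps of $M$ are $\prec1$, so $\|M\|_4\prec1$. The other terms in (5) involve shorter words and carry a factor $1/\bar u$. Conclude by induction on $n$. ∎

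### 4.2 Local averaging

Call insertions *regular* if $|\nabla a_i|_1\prec1$. By Lemma 6(i), if the $a_i$ are regular then so is $\bar u\,b^{ij}$. Each such step multiplies the variation by at most $L^{Cn}$, so all insertions generated from $1_A$ are regular.

Fix $\gamma=1/100$ and let $J=[t_1^{1-\gamma},\,t_1-t_1^{1-\gamma}]$. For regular insertions, the weight $\omega_e=\nabla_ea_i(s)\nabla_ea_j(s)$ satisfies

$$|\omega|_\infty\lesssim\bar u^{-1},\qquad|\omega|_1\prec\bar u^{-1/2},\qquad|\nabla\omega|_1\prec\bar u^{-1}.\tag{6}$$

The same bounds hold if some insertions come from a later terminal time.

Let $O(X,X')=\operatorname{tr}(\mathsf T\,X\otimes X')$ be a symmetric bilinear form on $2\times2$ matrices, with $\mathsf T$ bounded and invariant. Let $\mathsf S$ exchange the two tensor factors. A subscript $e$ denotes the block on $e$.

**Lemma 8.** *Let $K,K'$ be words in regular insertions evolving as above. There is a deterministic number $\Psi$, independent of $\mu$ and of $O$, such that*

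$$\Big\|\int_J\sum_e\omega_e\,O(\delta K_e,\delta K'_e)\,ds-\operatorname{tr}(\mathsf{TS})\,\Psi\Big\|_2\prec\bar t_1^{\,-c}.$$

*Proof.* We may assume that $t_1$ is large. Let $\tau=t_1^\gamma$, and let $V$ be the evolution over $[s-\tau,s]$. Let $K^-$ be the word with the same insertions as $K$, evaluated at $\Gamma_{s-\tau}$.

*Step 1: freezing.* Decompose $V$ into its diagonals and use $\mathbb E|V_{xy}|^4\le e^{\tau\Delta}(x,y)$. For any diagonal $a$, the $L^4$ norm of $\|[a,V]\|$ is then $\lesssim\tau|\nabla a|_4$. Apply this to the insertions and to $\mathbb EK^-$. By Lemma 6(i), their gradients have $\ell^4$ norm $\prec t_1^{-3(1-\gamma)/8}$. Hence

$$\big\|\,\|\delta K-V\delta K^-V^\dagger\|\,\big\|_4\prec t_1^{-1/3}.$$

By (6) and Proposition 5, replacing $\delta K,\delta K'$ by $V\delta K^-V^\dagger,V\delta K'^-V^\dagger$ changes the integral by $\prec t_1^{-1/12+\gamma}$.

*Step 2: conditioning.* The new integrand has $L^2$ norm $\prec t_1^{-1+\gamma}$. Subtract its conditional expectation at time $s-\tau$. The differences are orthogonal for times more than $\tau$ apart, so their integral has squared norm $\prec t_1^{-1+3\gamma}$. We are left with the pairing of $\sum_e\omega_e\mathsf P_\tau\mathsf T_e$ with $\delta K^-\otimes\delta K'^-$.

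*Step 3: two-particle mixing.* The operator $\mathsf T$ is diagonal on symmetric and antisymmetric pair states, with total masses $m_+$ and $m_-$. Thus $m_+-m_-=\operatorname{tr}\mathsf{TS}$. In each sector $\mathsf P_\tau$ is a Markov semigroup. The distance $r$ between the particles is a birth–death chain:

- in the antisymmetric sector, it lives on $r\ge1$ and has all rates equal to $2$;
- in the symmetric sector, it lives on $r\ge0$, with the same rates except $4\beta$ between $0$ and $1$.

Put $p_v(r)=e^{2v\Delta}(0,r)$. The law $p_v(r)+p_v(r+1)$ solves the second forward equation up to $O(\bar v^{-3/2})(\delta_0-\delta_1)$. Its shift by one solves the first exactly. Independent copies started at neighbouring points meet before the upper one reaches the bottom. So $\delta_0-\delta_1$ decays in $\ell^1$ as $O(\bar v^{-1/2})$.

By Duhamel's formula, the law of $r$ in both sectors is within $O(\tau^{-1/2})$ in $\ell^1$ of the law of $|r|$ under $p_\tau$. Moving $\omega$ from the initial bond to the position of a particle costs $\lesssim\tau|\nabla\omega|_1$ in $\ell^1$. The pairing therefore equals

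$$\sum_{x,y}\omega_x\,p_\tau(x-y)\Big[(m_++m_-)\,\delta K^-_{xx}\delta K'^-_{yy}+(m_+-m_-)\,\delta K^-_{xy}\delta K'^-_{yx}\Big],$$

up to an error whose integral is $\prec\tau^{-1/2}$.

*Step 4: reduction to traces.* Write $p_\tau(x-y)$ as a Fourier integral, whose total weight is $p_\tau(0)\lesssim\tau^{-1/2}$. Each mode of the first term is a product of two centred traces. By Lemma 7 it is $\prec|\omega|_\infty$ in $L^2$.

Each mode of the second term has the form $\operatorname{tr}(b\,\delta K^-b'\,\delta K'^-)$. Expand the centring and apply Lemma 7 to each trace and to $\bar k-k$. This shows that the mode equals its Brownian expectation up to $\prec|\omega|_\infty$. Those expectations define $\Psi$, and the errors integrate to $\prec\tau^{-1/2}$. ∎

### 4.3 Proof of Theorem 2

Take regular insertions. By (6) and Lemma 6(ii), both $Y_s$ and the bracket densities are $\prec(\bar u\bar s)^{-1/2}$ in $L^2$. Times outside $J$ therefore contribute $\prec\bar t_1^{\,-c}$.

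For $s\in J$ we use (3). By Proposition 5 and Lemma 6(i), the blocks $K_r$ are scalar up to $\prec t_1^{-1/5}$, and $\bar k$ is scalar on each bond up to $\prec t_1^{-(1-\gamma)/2}$.

*The drift.* Since $\operatorname{tr}B^3=0$, the terms $|S|\ge3$ have integral $\prec\bar t_1^{\,-c}$. For $|S|=2$, the difference between $\mu$ and the Brownian noise depends only on the traceless parts of the two blocks. So, up to the same error, $Y_s$ is a sum of expressions as in Lemma 8, with

$$O(X,X')=\int\nu\,\operatorname{tr}(BXBX'),\qquad\operatorname{tr}\mathsf{TS}=\int\nu\,(\operatorname{tr}B)^2=0 .$$

Hence $\|\int Y_s\,ds\|_2\prec\bar t_1^{\,-c}$.

*The bracket.* In the same way, only the terms $|S|=1$ contribute to the bracket of two martingales $M$. They give

$$O(X,X')=\int\nu\,\operatorname{tr}(BX)\operatorname{tr}(BX'),\qquad\operatorname{tr}\mathsf{TS}=\int\nu\,\operatorname{tr}B^2=2 .$$

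Each bracket is thus a deterministic number independent of $\mu$, up to $\prec\bar t_1^{\,-c}$ in $L^2$, where $t_1$ is the earlier terminal time. The conjugate of a trace $W$ is another such trace, so this covers real and imaginary parts.

*Iteration.* We claim that, by induction on $n$,

$$\Big\|D_t(a)-\int M_{t_1}(a')\,\mathfrak m(dt_1,da')\Big\|_2\prec\bar t^{\,-c},\tag{7}$$

where $\mathfrak m$ is a deterministic positive measure, independent of $\mu$, with $\int\bar t_1^{\,-c}d\mathfrak m\prec\bar t^{\,-c}$. The claim is made for all terminal times.

Indeed, insert the induction hypothesis into the linear terms of (5), and use $\int_0^t\bar s^{-c}\bar u^{-1}ds\lesssim L\,\bar t^{\,-c}$. The first two terms of $Y'_s$ are $\prec\bar u^{-1}\bar s^{-1/4}$, by Lemma 7. The third is $\bar u^{-1}$ times a sum of means $\mathbb ED_s$ of shorter traces with regular insertions. By induction it is $\prec\bar u^{-1}\bar s^{-c}$. This proves (7).

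The means and covariances of the $X_{\lambda^n}$ are therefore independent of $\mu$, up to $\prec t^{-c}$. The Appendix computes them for one $\mu$. For every $\mu$ and $n,n'\le L^{c_0}$, we obtain

$$\mathbb EX_{\lambda^n}=\sqrt{\frac t{\pi n}}+O(t^{-c}),\qquad\operatorname{Cov}(X_{\lambda^n},X_{\lambda^{n'}})=\frac{\sqrt{nn'}}{2\pi(n+n')}+O(t^{-c}).\tag{8}$$

Finally, restrict each martingale in (7) to its interval $J$, at a cost $o(1)$ in $L^2$. By (3), the jumps of the resulting martingale tend to zero uniformly. Its bracket converges in probability to a constant. The martingale central limit theorem [16] completes the proof. ∎

## 5. Beyond the moments

The noise is now Brownian. The bounds above grow too quickly with the degree to reach an analytic function. We supplement them with a rough estimate that holds for all counting fields.

**Proposition 9.** *For $\alpha$ in any compact subset of $\mathbb C\setminus(-\infty,-1]$,*

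$$\|\delta\log Z(\alpha,t)\|_2\le\exp\big((\log L)^C\big).$$

### 5.1 Evolution of the generating function

Let $w$ be a function on sites with values in a compact subset of $\{\operatorname{Re}w>0\}$. Taking the logarithm and the inverse on the range of $\Gamma$, define

$$F(w)=\operatorname{tr}\log(\Gamma w\Gamma),\qquad R=\Gamma(\Gamma w\Gamma)^{-1}\Gamma=\Gamma\,[1+(w-1)\Gamma]^{-1}.$$

Then $\partial F/\partial w_x=R_{xx}$, $\|R\|\lesssim1$, and $R+R^\dagger=2R^\dagger(\operatorname{Re}w)R$. The last identity, with Jensen's inequality, shows that $q_x:=\mathbb ER_{xx}$ satisfies

$$\operatorname{Re}q_x\ge(\operatorname{Re}w_x)\,|q_x|^2.\tag{9}$$

If $w=(1+\alpha)^{1/2}$ on $A$ and $w=(1+\alpha)^{-1/2}$ off $A$, then $\delta F=\delta\log Z$.

Given $w$ at a terminal time $t_1$, evolve it backwards in $u=t_1-s$ by the deterministic equation

$$\partial_uw_x=\sum_{y\sim x}\big[(w_y-w_x)-(w_y-w_x)^2q_y(s,w)\big].\tag{10}$$

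Put $r_x=R_{xx}-q_x$ and $\Theta_x=\sum_{y\sim x}(w_y-w_x)^2r_y$. For diagonal $a$, Itô's formula gives

$$d(U^\dagger aU)=U^\dagger\big(i[dH,a]+(\dot a+\Delta a)\,ds\big)U .$$

Along (10) it follows that

$$d(U^\dagger RU)=U^\dagger\big(-iR[dH,w]R+R\Theta R\,ds\big)U,\tag{11}$$

$$dF=i\operatorname{tr}(R[dH,w])+\sum_x(\nabla w)^2\,(q_xq_{x+1}-r_xr_{x+1})\,ds.\tag{12}$$

Let $d$ be the hyperbolic distance for the metric $|dw|/\operatorname{Re}w$. Let $\mathcal W(\varrho)$ consist of the fields with $d(w_x,1)\le\varrho$ for which there is a nondecreasing $\theta$, of total increase at most $\varrho$, such that

$$e^{d(w_x,w_y)}-1\le\theta_y-\theta_x\qquad(x<y).$$

The parameter $\varrho$ stays in a fixed bounded range, on which the constants may depend.

**Lemma 10.** *The flow (10) preserves $\mathcal W(\varrho)$, with $\theta$ replaced by $e^{u\Delta}\theta$. In particular it exists down to $s=0$, and $|\nabla w|\lesssim e^{u\Delta}\nabla\theta$.*

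*Proof.* By (9), $q_y$ lies in the disc with centre and radius $1/(2\operatorname{Re}w_y)$. Hence $\operatorname{Re}(z^2q_y)\le(\operatorname{Re}z)^2/\operatorname{Re}w_y$ for every $z\in\mathbb C$. Taking $z=w_y-w_x$ in (10) gives

$$(\partial_u-\Delta)\frac1{\operatorname{Re}w}\le0 .$$

The $y$-th term of (10) is the value at $w_x$ of a Möbius vector field. This field vanishes at $w_y$, with derivative $-1$. By (9), its other zero lies outside the right half-plane. This description is invariant under the automorphisms $\phi$ of the half-plane. So $1/\operatorname{Re}\phi(w)$ is a subsolution for every $\phi$.

Since $e^{d(w,w')}=\max_\phi\operatorname{Re}\phi(w')/\operatorname{Re}\phi(w)$, the function $e^{d(w_x,1)}$ is a subsolution. Likewise $e^{d(w_x,w_y)}-1$ is a subsolution of the heat equation in $(x,y)$, wherever it is positive. It vanishes for $x=y$. Compare it on $\{x<y\}$ with the solution $(e^{u\Delta}\theta)_y-(e^{u\Delta}\theta)_x$. ∎

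Set

$$\Xi(\varrho)=\sup_{s\le t,\ w\in\mathcal W(\varrho)}\|\delta F_s(w)\|_2 .$$

Since $|F_s-F_0|\lesssim\operatorname{tr}|\Gamma_s-Q|$, the bound (2) gives

$$\|\delta F_s\|_2\lesssim\sqrt{\bar s}.\tag{13}$$

For small $\eta\in\mathbb C$, adding $\eta1_{\{x>z\}}$ maps $\mathcal W(\varrho)$ into $\mathcal W(\varrho+C|\eta|)$. This follows from $\sinh(d/2)=|w-w'|/(2\sqrt{\operatorname{Re}w\operatorname{Re}w'})$. By Cauchy's estimate in $\eta$, the height $h_z=\sum_{x>z}r_x$ obeys

$$\|h_z\|_2\lesssim\mathcal H:=L\,\Xi(\varrho+1/L).\tag{14}$$

We also need a weak pointwise bound. For $w\in\mathcal W(\varrho)$ and large $s$,

$$\mathbb P\big(|r_x|>\Lambda(s)\big)\le s^{-8},\qquad\Lambda(s)=e^{-c(\log s)^{c_0}}.\tag{15}$$

To prove it, replace $w$ by $1+\zeta(w-1)$. Then $r_x$ is bounded and analytic for $\zeta$ in a fixed neighbourhood of $[0,1]$. Its Taylor coefficients at $0$ are entries of centred words.

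Apply Proposition 5 with $t=s$ and $p=80$. Outside an event of probability $s^{-8}$, the first $(\log s)^{c_0}$ coefficients are at most $s^{-1/10}$. On a small disc we then have $|r_x|\lesssim2^{-(\log s)^{c_0}}$. The two-constants theorem carries this bound to $\zeta=1$, with a smaller exponent. This is (15).

### 5.2 Two energy estimates

Split $[0,t_1]$ into $O(L)$ intervals $I$, on which $\bar u\in[\ell^2,4\ell^2]$ with $\ell$ dyadic. On $I$, use the weight

$$\chi_x=\sum_z(\nabla\theta)_z\operatorname{sech}\frac{x-z}{\ell},$$

where $\theta$ is taken at the terminal time. By Lemma 10,

$$|\nabla w|\lesssim\chi/\ell,\qquad\chi\lesssim1,\qquad\sum\chi\lesssim\ell,\qquad|\nabla\chi|\lesssim\chi/\ell,\qquad|\Delta\chi|\lesssim\chi/\ell^2 .$$

Define

$$\mathcal A=\ell^{-2}\int_I\sum_{x\sim y}\chi_x^2|R_{xy}|^2\,ds,\qquad\mathcal B=\ell^{-2}\int_I|\chi r|_2^2\,ds .$$

Since $F_0$ is deterministic, (12) gives

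$$\|\delta F_{t_1}\|_2\lesssim\sum_I\big(\|\mathcal A\|_1^{1/2}+\|\mathcal B\|_2\big).\tag{16}$$

**Lemma 11.** *We have $\|\mathcal A\|_2\lesssim1$. Moreover $\mathcal B\le C(1+\mathcal A)+\mathcal B'$, where $\mathcal B'\ge0$ and $\mathbb E\mathcal B'\lesssim\mathcal H^2/\ell$.*

*Proof.* Consider $\mathcal Y=\sum_{x,y}\psi(x,y)|R_{xy}|^2$, with

$$\psi(x,y)=\chi_x\chi_y\,\ell\,\big(1-e^{-(|x-y|-1)_+/\ell}\big).$$

The rows and columns of $R$ have bounded $\ell^2$ norms. Hence $\sum\chi_x\chi_y|R_{xy}|^2\lesssim\ell$ and $\mathcal Y\lesssim\ell^2$.

Write $\mathcal Y$ as a combination of traces $\operatorname{tr}(aRbR^\dagger)$ and apply (11). Its drift has five parts.

1. The term $\sum(\Delta_x+\Delta_y)\psi\,|R_{xy}|^2$ is at least $c\sum_{x\sim y}\chi_x^2|R_{xy}|^2-C$, because of the kink of $\psi$ at $|x-y|=1$.
2. The cross-variation of $a$ and $b$ involves only the values of $\psi$ at $|x-y|\le1$. It vanishes.
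3. The cross-variations of $a$ or $b$ with $R$ or $R^\dagger$ are $\lesssim|\nabla w|_\infty\sum|\nabla\psi|\,|R_{xy}|^2\lesssim1$.
4. The cross-variation of $R$ and $R^\dagger$ is $\lesssim|\psi|_\infty|\nabla w|_2^2\lesssim1$.
5. The $\Theta$ term is $\lesssim\ell\,\|\chi R\|_{\rm HS}\|R\Theta R\chi\|_{\rm HS}\lesssim1$.

So, conditionally on the past at any time of $I$, the expected remaining part of the integral $\mathcal A$ is $O(1)$. This implies $\mathbb E\mathcal A^2\lesssim\mathbb E\mathcal A\lesssim1$.

Next take $a=1_{\{x>z\}}$. By (11), the martingale part of $\operatorname{tr}(aR)$ is

$$dm_z=i\operatorname{tr}([dH,a]R)-i\operatorname{tr}(RaR[dH,w]),$$

and its drift is

$$R_{zz}-R_{z+1,z+1}-2(\nabla w)_zR_{zz}R_{z+1,z+1}+\operatorname{tr}(aR\Theta R).$$

Centring gives $dh=(\Delta h+v)\,ds+dm$, with $|\chi v|_2\lesssim\ell^{-1}(|\chi r|_2+\mathbb E|\chi r|_2)$.

Apply Itô's formula to $\mathcal Y'=|\chi h|_2^2$. Sum by parts, using $h_{z-1}-h_z=r_z$, and apply Young's inequality. We obtain

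$$\mathcal B\le\tfrac12\mathbb E\mathcal B+C\ell^{-2}\Big(\mathcal Y'_{\inf I}+\ell^{-2}\!\int_I\mathcal Y'ds+\sum_z\chi_z^2\langle m_z\rangle_I+|\mathcal M|\Big),$$

where $\mathcal M=2\operatorname{Re}\int_I\sum_z\chi_z^2\bar h_z\,dm_z$.

The formula for $dm_z$ gives $\sum_z\chi_z^2\langle m_z\rangle_I\lesssim\ell^2(1+\mathcal A)$ and $d\langle\mathcal M\rangle\lesssim\mathcal Y'ds$. By (14), $\mathbb E\mathcal Y'\lesssim\ell\mathcal H^2$. Finally, $\ell^{-2}|\mathcal M|\le1+\ell^{-4}\mathcal M^2$.

Taking expectations gives $\mathbb E\mathcal B\lesssim1+\mathcal H^2/\ell$. Inserting this back gives the second claim. ∎

### 5.3 Proof of Proposition 9

Let $t_1$ be large and $\Lambda=\Lambda(\sqrt{t_1})$. Times $s\le\sqrt{t_1}$ occur only when $\ell\gtrsim\sqrt{t_1}$, and they contribute $O(1)$ to $\mathcal B$. At later times we use (15). Thus $\mathcal B\le C\ell\Lambda^2+\mathcal B''$, with $\|\mathcal B''\|_2\lesssim1$.

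Combining this with Lemma 11 gives

$$\|\mathcal B\|_2\lesssim1+\|\min(\ell\Lambda^2,\mathcal B')\|_2\le1+(\ell\Lambda^2\,\mathbb E\mathcal B')^{1/2}\lesssim1+\Lambda\mathcal H .$$

By (16),

$$\|\delta F_{t_1}\|_2\le CL+CL^2\Lambda\,\Xi(\varrho+1/L).$$

There is $s_0=\exp((\log L)^{C})$ such that $CL^2\Lambda\le\frac12$ for all $t_1\ge s_0$. For $t_1\le s_0$ we use (13). Hence

$$\Xi(\varrho)\le C(L+\sqrt{s_0})+\tfrac12\,\Xi(\varrho+1/L).$$

Iterate $\lceil L\rceil$ times, which increases $\varrho$ by at most $2$. By (13), the last term is then $\lesssim2^{-L}\sqrt t\le1$. ∎

### 5.4 Proof of Theorem 1

Choose an ellipse $\mathcal C$ around $[0,1]$, strictly inside the domain of analyticity of $f$. For $g$ analytic on and inside $\mathcal C$, with $g(0)=0$,

$$X_g=-\frac1{2\pi i}\oint_{\mathcal C}g'(\zeta)\log Z(-1/\zeta,t)\,d\zeta .$$

By Proposition 9, $\|\delta X_g\|_2\le e^{(\log L)^C}\max_{\mathcal C}|g'|$.

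Chebyshev expansion gives real polynomials $f_n$ of degree $n$, with $f_n(0)=0$ and $\max_{\mathcal C}|f'-f_n'|\lesssim e^{-cn}$. Their coefficients are at most $C^n$. For $n=\lfloor L^{c_0}\rfloor$, it follows that $\|\delta X_{f-f_n}\|_2\to0$.

For fixed $n'$, (8) gives $\operatorname{Var}X_{f_n-f_{n'}}=\sigma^2(f_n-f_{n'})+o(1)$. Since $\sigma(g)\lesssim\sup_{[0,1]}|g'|$, we conclude that

$$\limsup_{t\to\infty}\|\delta X_{f-f_{n'}}\|_2\lesssim e^{-cn'}.$$

Apply Theorem 2 to $f_{n'}$ and let $n'\to\infty$. This proves the Gaussian limit and the convergence of the variance. The statement on the mean follows from $|f-f_{n'}|\lesssim e^{-cn'}\lambda$ and $\mathbb EX_\lambda\lesssim\sqrt t$. ∎

## 6. Physical applications

### 6.1 Charge full-counting statistics

For every $\mu$ with $\beta>0$, Theorem 2 gives the noise-to-noise fluctuations of all quantum cumulants of the transferred charge. The first two cumulants are $X_\lambda$ and $X_{\lambda(1-\lambda)}$, so

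$$\operatorname{Var}\langle\hat N_A\rangle\to\frac1{4\pi},\qquad\operatorname{Var}\langle\hat N_A^2\rangle_c\to\frac{3-2\sqrt2}{6\pi}.$$

These numbers do not depend on the noise. They are the analogues, for domain-wall melting, of universal conductance fluctuations.

By the law of total variance, the charge variance of the classical SSEP exceeds the noise-averaged quantum variance by $1/(4\pi)+o(1)$. This is an explicit quantum–classical correction for local connectivity, of the kind asked about in [3].

For Brownian noise, $\delta\log Z(\alpha,t)$ is asymptotically Gaussian for every $\alpha\notin(-\infty,-1]$. Summing (1) and continuing analytically gives

$$\mathbb E\big[\delta\log Z(\alpha,t)\,\delta\log Z(\alpha',t)\big]\to\frac1{2\pi}\int_0^1\mathrm{Li}_{1/2}(-\alpha y)\,\mathrm{Li}_{1/2}(-\alpha'y)\,\frac{dy}y .$$

### 6.2 The entanglement dynamics

For integer $q\ge2$,

$$(1-q)S^{(q)}=\sum_{k=0}^{q-1}\log Z(\zeta_k-1,t),\qquad\zeta_k=e^{i\pi(2k+1-q)/q}.$$

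In the Brownian QSSEP, $S^{(q)}-\mathbb ES^{(q)}$ therefore converges in law to a centred Gaussian of variance

$$\frac1{2\pi(q-1)^2}\int_0^1\Big[\sum_{k=0}^{q-1}\mathrm{Li}_{1/2}\big((1-\zeta_k)y\big)\Big]^2\frac{dy}y .$$

The mean grows as $\sqrt t$, with the coefficient predicted in [4,6].

## 7. Outlook

The order-one fluctuations found for the Jacobi process persist on the chain, although the eigenvalue dynamics no longer closes. Their limit is Gaussian and has a random-matrix covariance.

Two restrictions remain. First, Theorem 1 needs analyticity at $\lambda=0$ and $\lambda=1$. This excludes the von Neumann entropy and non-integer Rényi indices, which would require control of the spectral edges. Second, the extension to non-Brownian noise and the $o(1)$ precision on the mean are proved only for polynomials.

## Appendix. A solvable noise

We establish (8) for $\mu$ uniform on $[0,1]$, by approximating this process with a brickwork circuit. The gates $g$ are independent, with $\varphi$ uniform and $T$ of density $\epsilon T^{\epsilon-1}$.

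**The circuit.** After $m$ double layers, only an $m\times m$ grid of gates affects the $\lambda_j$. Its rows $i$ are right-moving wires, initially filled. Its columns $j$ are left-moving wires, initially empty. At the crossing $(i,j)$, the outgoing row amplitude is $\tau_{ij}$ times the incoming one, plus $\rho_{ij}$ times the incoming column amplitude. Here $|\tau_{ij}|^2=T_{ij}$.

For the whole grid, write $h_{\rm out}=\mathsf t\,h_{\rm in}+\mathsf r\,v_{\rm in}$, where $h$ and $v$ collect the row and column amplitudes. The nonzero $\lambda_j$ are the eigenvalues of $\mathsf t^\dagger\mathsf t$. Set $z=\mathsf t^{-1}\mathsf r$. Unitarity gives $1+zz^\dagger=(\mathsf t^\dagger\mathsf t)^{-1}$.

The condition $h_{\rm out}=0$ reads $h_{\rm in}=-zv_{\rm in}$. Hence the $i\times j$ corner $z^{(ij)}$ of $z$ is the corresponding matrix for the $i\times j$ subgrid. Since $\mathsf t$ is triangular,

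$$\det\big(1+z^{(ij)}z^{(ij)\dagger}\big)=\prod_{k\le i,\ l\le j}T_{kl}^{-1}.\tag{17}$$

Solve $h_{\rm out}=0$ along column $j$, and then backwards along row $i$. This gives $z_{ij}=c_{ij}\,\rho_{ij}/\tau_{ij}$ plus terms involving only the other gates of the subgrid, with

$$|c_{ij}|^2=\prod_{k<i}T_{kj}^{-1}\prod_{l<j}T_{il}^{-1}.$$

The variable $\rho/\tau$ determines the gate and has density $(\epsilon/\pi)T^{\epsilon+1}$ on $\mathbb C$. The change of variables to $z$ is triangular. So $z$ has density proportional to

$$\prod_{i,j}T_{ij}^{\epsilon+1+(m-i)+(m-j)}=\det(1+zz^\dagger)^{-\epsilon-1}\prod_{i<m}\mathcal D_i(1+zz^\dagger)^{-1}\,\mathcal D_i(1+z^\dagger z)^{-1}.$$

Here $\mathcal D_i$ is the $i$-th leading principal minor, and we used (17).

Let $\mathcal V$ denote the Vandermonde determinant. For positive diagonal $y$ and Haar-distributed $V\in U(m)$, the Gelfand–Naimark formula [14] states that

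$$\mathbb E\prod_{i\le m}\mathcal D_i(VyV^\dagger)^{s_i-s_{i+1}}=\text{const}\cdot\frac{\det\big(y_j^{s_i+m-i}\big)}{\mathcal V(y)\,\mathcal V\big((s_i+m-i)_i\big)},\qquad s_{m+1}=0 .$$

At $s_i=i-m$, the right side is a constant times $\mathcal V(\log y)/\mathcal V(y)$.

Apply this to both unitary factors in the singular value decomposition of $z$, with $y_j=1/\lambda_j$. The Jacobian of that decomposition is $\mathcal V(y)^2$. We find that $\xi_j=-\log\lambda_j$ has joint density proportional to

$$\mathcal V(\xi)^2\,e^{-\epsilon\sum_j\xi_j}.$$

This is a determinantal process. Its Laguerre kernel $\epsilon\sum_{j<m}L_j(\epsilon\xi)L_j(\epsilon\xi')e^{-\epsilon(\xi+\xi')/2}$ is bounded by $\epsilon m$.

**The continuous-time limit.** Let $\epsilon\to0$ with $m\epsilon\to t$. On $n$-particle operators, a double layer acts as $1+\epsilon\mathcal L+O(\epsilon^2)$, where $\mathcal L$ is the generator for uniform $\mu$. The bound (2) is uniform in $\epsilon$. So the joint moments of the $X_{\lambda^n}$ converge to those of that process.

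The Laguerre kernel converges to $\int_0^tJ_0(2\sqrt{v\xi})J_0(2\sqrt{v\xi'})\,dv$. Weber's integral gives

$$\int_0^\infty e^{-n\xi}J_0(2\sqrt{v\xi})J_0(2\sqrt{v'\xi})\,d\xi=\frac1n\,e^{-(v+v')/n}I_0\Big(\frac{2\sqrt{vv'}}n\Big)=:A_n(v,v'),$$

and these kernels form a semigroup in $n$. The determinantal formulas for the mean and covariance become

$$\mathbb EX_{\lambda^n}=\int_0^tA_n(v,v)\,dv,\qquad\operatorname{Cov}(X_{\lambda^n},X_{\lambda^{n'}})=\int_0^tdv\int_t^\infty dv'\,A_n(v,v')A_{n'}(v,v').$$

The first integral equals $b\,e^{-2b}(I_0(2b)+I_1(2b))$ with $b=t/n$. This is $\sqrt{t/(\pi n)}+O(\sqrt{n/t})$.

In the second, put $v=y^2$ and $v'=y'^2$, and use $I_0(x)=e^x(2\pi x)^{-1/2}(1+O(1/x))$. Up to $O(t^{-c})$ for $n,n'\le L$, we obtain

$$\frac1{\pi\sqrt{nn'}}\iint_{y<\sqrt t<y'}e^{-(y-y')^2(n+n')/(nn')}\,dy\,dy'=\frac{\sqrt{nn'}}{2\pi(n+n')} .$$

This proves (8) for uniform $\mu$. ∎

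## References

[1] M. Bauer, D. Bernard and T. Jin, SciPost Phys. **3**, 033 (2017).

[2] D. Bernard and T. Jin, Phys. Rev. Lett. **123**, 080601 (2019); Commun. Math. Phys. **384**, 1141 (2021).

[3] D. Bernard, L. Piroli and S. Scopa, *Domain-wall melting in all-to-all QSSEP from random-matrix theory*, arXiv:2604.28151.

[4] F. Tonetto and J. Dubail, *Free fermion models with an operator entanglement growing as $O(\sqrt t)$*, arXiv:2610.05995.

[5] B. Derrida and A. Gerschenfeld, J. Stat. Phys. **136**, 1 (2009).

[6] E. McCulloch, *Typicality of entanglement growth and transport fluctuations in quantum symmetric exclusion processes*, arXiv:2610.36048.

[7] *When quasiparticles are not enough: Emergent integrability and exact entanglement dynamics in noisy fermions*, arXiv:2612.16447.

[8] M. Albert, D. Bernard, T. Jin, S. Scopa and S. Wei, Phys. Rev. E **114**, 034140 (2026), arXiv:2601.16883.

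[9] C. W. J. Beenakker, Phys. Rev. Lett. **70**, 1155 (1993); E. L. Basor and C. A. Tracy, J. Stat. Phys. **73**, 415 (1993).

[10] L. Hruza and D. Bernard, Phys. Rev. X **13**, 011045 (2023).

[11] J. Huang and B. Landon, Probab. Theory Relat. Fields **175**, 209 (2019); H.-T. Yau and J. Yin, arXiv:2501.01718.

[12] B. Andrews and J. Clutterbuck, J. Differential Equations **246**, 4268 (2009).

[13] J.-H. Lu, Transform. Groups **4**, 355 (1999).

[14] I. M. Gelfand and M. A. Naimark, *Unitäre Darstellungen der klassischen Gruppen*, Akademie-Verlag (1957).

[15] E. A. Carlen, S. Kusuoka and D. W. Stroock, Ann. Inst. H. Poincaré Probab. Statist. **23**, 245 (1987).

[16] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer (2003), Chapter VIII, §3.
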